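\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tb}{\bar\theta}
\DeclareMathOperator{\cost}{cost}

\title{The Price of Not Knowing the Execution Time Distribution\\in Task Replication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Running several copies of each task shortens a parallel job at the expense of machine time, and the best way to do so depends on the execution time distribution. We study how much is lost when this distribution is unknown. The job has $n$ tasks, execution times are i.i.d.\ and measured in whole steps, machines are unlimited, and any copy may be launched, stopped or left running at any step. The benchmark is the best dynamic policy that knows the distribution and spends $c$ machine steps per task, where $\ln n\le c\le\exp(n^{1/100})$. We compare it with a policy that does not know the distribution and may spend $\beta c$. Both must succeed with probability tending to one as $n\to\infty$. In the worst case over all distributions, the optimal slowdown tends to $(3+\sqrt5)/2$ as $\beta$ decreases to $1$. It equals $2$ for every constant $\beta>2$, and stays at $2$ for larger $\beta=o(\log c)$. It is at most $1+\eps$ once $\beta$ is a large enough multiple of $\log c$. For the weighted sum of expected completion time and machine time, we obtain the ratio $5/2+\eps$ for large $n$, under a corresponding upper bound on the optimum.
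\end{abstract}

\section{Introduction}

A parallel job ends only when its slowest task does. Data centers therefore launch extra copies of tasks and accept the first result \cite{DG,DB}. Wang, Joshi and Wornell \cite{WJW14} modeled the resulting trade-off between completion time and machine time, assuming that the execution time distribution is given. They asked for an adaptive policy that does without this knowledge, and returned to the question in \cite{WJW19}.

A large job supplies many samples, so one might expect learning to be nearly free. There are three obstacles. First, what a copy does at age $t$ cannot be observed before time $t$. Second, the last tasks to finish are governed by events too rare to estimate. Third, a policy that knows the distribution can react to the progress of all tasks at once, and such coordination can help \cite{WJW14}. In this paper we show that the loss is nevertheless a small constant, and we find this constant exactly in two ranges of the budget.

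\subsection{Related prior work}

The paper \cite{WJW14} reduces the single-task problem to a finite search and gives a heuristic for many tasks. Its sequel \cite{WJW19} analyzes policies that replicate once, possibly killing the original copy, and tunes them on past traces. Akta\c{s} and Soljanin \cite{AS} analyze redundancy and relaunch for specific families of distributions. We know of no earlier guarantee, for an arbitrary unknown distribution, against the best dynamic replication policy.

The closest such guarantees concern restarts on one machine. Luby, Sinclair and Zuckerman \cite{LSZ} found the optimal restart rule for a known distribution. They showed that a universal restart sequence loses a logarithmic factor, and Scaman \cite{Sca} refined this bound. Cayci, Eryilmaz and Srikant \cite{CES} learn restart times over a long sequence of tasks from censored observations. In these problems elapsed time and machine time coincide. Here they do not, and the delay before an observation arrives is what sets the price.

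We borrow several ideas. Lemma~\ref{lem:eff} extends the efficiency argument of \cite{LSZ} to overlapping copies, and spreading effort over dyadic lifetimes also comes from \cite{LSZ}. Our probes resemble the pilot tasks of \cite{JHLD}, and we analyze them with empirical Bernstein bounds, as in \cite{CES}. The martingale in Lemma~\ref{lem:straggler} is in the spirit of size-biasing for branching processes \cite{LPP}.

\subsection{Our contribution}

We use the model of \cite{WJW14} in discrete time, with the freedom to stop any copy early or to let it run after its task is done. Items 1--3 hold with high probability as $n\to\infty$, in the worst case over distributions, for budgets $\ln n\le c\le\exp(n^{1/100})$.
\begin{enumerate}
\item With an arbitrarily small increase in budget, not knowing the distribution slows the job by a factor of at most $(3+\sqrt5)/2+\eps$. No smaller constant has this property.
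\item With slightly more than twice the budget, the optimal factor is $2$. Multiplying the budget by $o(\log c)$ does not improve it.
\item Multiplying the budget by $O_\eps(\log c)$ reduces the factor to $1+\eps$.
\item For the cost function $J_\lambda$ of \cite{WJW14} and large $n$, a policy that does not know the distribution is within $5/2+\eps$ of the optimum, provided the optimum is at most $\frac12(1-\lambda)\exp(n^{1/100})$.
\end{enumerate}
The main tool shows that a successful dynamic policy must give some straggling task a good static schedule.

\subsection{Organization of the paper}

Section~\ref{sec:model} sets up the model, and Section~\ref{sec:example} explains the constants informally. Sections~\ref{sec:known} and~\ref{sec:unknown} state the results for known and unknown distributions. Their proofs are in Sections~\ref{sec:pk} and~\ref{sec:pu}, and Section~\ref{sec:end} lists what remains open.

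\section{Model and notation}\label{sec:model}

\subsection{Notation}

We write $|x|^+=\max\{0,x\}$ and fix
\[
u=\frac{\sqrt5-1}2,\qquad \nu=n^{-1/100},\qquad \theta=n^{-5/6},\qquad \tb=2\theta .
\]
Thus $u(1+u)=1$ and $2+u=(3+\sqrt5)/2$. Asymptotic statements refer to $n\to\infty$ with $\eps$ fixed, and are uniform over distributions. We abbreviate ``with probability $1-o(1)$'' to w.h.p.

\subsection{System model}

Step $t$ is the time interval $(t-1,t]$. Every copy of each of the $n$ tasks has an independent execution time $X\in\{1,2,\dots\}\cup\{\infty\}$ with survival function $S(y)=\mathbb P[X>y]$. The function $S$ is arbitrary and may depend on $n$.

At each integer time, a \emph{policy} sees which copies have just finished. It may then launch finitely many copies and stop any running ones, possibly using a random seed. A task is done when one of its copies finishes. Copies of a task that is already done may be run, and are paid for as usual; our policies use them to take measurements. A policy is \emph{informed} if it may depend on $S$, and \emph{blind} otherwise.

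\paragraph{Static schedules.}
A \emph{schedule} $\sigma$ for one task is a finite list of copies with launch times $t_k\ge0$ and lifetimes $\ell_k\ge1$. It is followed until one of these copies finishes. Let $N(t)$ count the $k$ with $t_k<t\le t_k+\ell_k$, and let $y_k(t)=\min\{|t-t_k|^+,\ell_k\}$ be the age of copy $k$. Under a survival function $G$, the probability of being unfinished at time $t$ and the expected machine time are
\[
s_G(t)=\prod_k G(y_k(t)),\qquad \cost_G(\sigma)=\sum_{t\ge1}N(t)\,s_G(t-1).
\]
Both are monotone in $G$. We drop the subscript when it is clear, and call $s(t-1)$ the \emph{weight} of step $t$.

The \emph{length} of $\sigma$ is $\max_k(t_k+\ell_k)$, its \emph{size} is $\sum_k\ell_k$, and its \emph{risk} is $\prod_kG(\ell_k)$. It is \emph{trimmed} at level $\eta$ if all its steps have weight above $\eta$. Its size is then at most $\cost(\sigma)/\eta$. A schedule of risk at most $\eta$ can be trimmed by cutting it at the first $t$ with $s(t)\le\eta$.

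\subsection{Performance metrics}

As in \cite{WJW14}, $T$ is the time at which all tasks are done, $C$ is the total machine time divided by $n$, and $J_\lambda=\lambda\E T+(1-\lambda)\E C$. A run \emph{meets} $(\tau,c)$ if $T\le\tau$ and $C\le c$. Except in Theorems~\ref{thm:static} and~\ref{thm:J}, we fix a budget $c=c_n$ with
\begin{equation}\label{eq:range}
\ln n\le c\le\exp(n^{1/100}).
\end{equation}
A blind policy knows $n$ and $c$. It is not told which completion times are achievable.

\begin{definition}[Price of an unknown distribution]
A sequence of blind policies is \emph{$(\rho,\beta)$-competitive} if the following holds for every sequence $(S_n,\tau_n)$. Whenever informed policies can meet $(\tau_n,c)$ w.h.p., the blind policies meet $(\lceil\rho\tau_n\rceil,\beta c)$ w.h.p. Here $\rho$ is a constant and $\beta$ may depend on $n$. Let $\rho^*(\beta)$ be the infimum of the achievable $\rho$.
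\end{definition}

\section{Motivating example}\label{sec:example}

This section is informal. Suppose a copy either takes time $a$ or never finishes, and that $c/a$ copies per task are just enough. An informed policy launches them at once and finishes at time $a$. A blind policy sees nothing before time $a$. To be ready for every $a$, it must keep about $c/t$ copies per task running at each time $t$, which costs about $c\ln c$. With less, it has to wait and finishes at time $2a$.

Now suppose most copies take one unit of time, and the budget pays for little more than one copy per task. A blind policy starts a few probes at time $0$ and its main copies at time $y$, so that it can see $y$ units ahead.

If all but a handful of copies take one unit, the blind policy needs a second round and finishes at $2+y$. An informed policy may finish at about $1$, by clearing the handful with a rare, very short execution time that only it knows about.

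If instead a small fraction of the copies take slightly more than $1+y$, the blind policy learns this too late. It restarts them at time $1+y$ and, after a last round, finishes at about $3+2y$. The two ratios, $2+y$ and $(3+2y)/(1+y)$, are equal when $y=u$.

\section{Scheduling with a known distribution}\label{sec:known}

Coordination between tasks can help, but a static schedule matches any dynamic policy on all but a vanishing fraction of the tasks.

\begin{theorem}\label{thm:static}
Let $n\ge2$ and $c>0$. If some policy meets $(\tau,c)$ with probability at least $n^{-1/7}$, then under $S$ some schedule has length at most $\tau$, risk at most $\theta$ and cost at most $c/(1-\nu)$.
\end{theorem}

\section{Scheduling with an unknown distribution}\label{sec:unknown}

\begin{theorem}[Main result]\label{thm:main}
Assume \eqref{eq:range} and fix $\eps>0$.
\begin{enumerate}[(a)]
\item Over constants $\beta>1$, $\ \lim_{\beta\downarrow1}\rho^*(\beta)=(3+\sqrt5)/2$.
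\item If $\beta\ge2+\eps$ and $\beta=o(\ln c)$, then $\rho^*(\beta)=2$.
\item There is a constant $K_\eps$ such that $\rho^*(\beta)\le1+\eps$ whenever $\beta\ge K_\eps\ln c$.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:main} is immediate from the next three theorems.

\subsection{Blind policies}

The upper bounds hold even against an informed policy that rarely succeeds.

\begin{theorem}\label{thm:upper}
Assume \eqref{eq:range} and fix $0<\eps\le1/6$. For each pair below there is a blind policy that meets it w.h.p., for all $S$ and $\tau$ such that some informed policy meets $(\tau,c)$ with probability at least $n^{-1/7}$:
\begin{enumerate}[(a)]
\item $\bigl(\lceil(2+u+\eps)\tau\rceil,\ (1+5\eps)c\bigr)$;
\item $\bigl(2\tau,\ (2+\eps)c\bigr)$;
\item $\bigl((1+6\eps)\tau,\ Kc\ln c\bigr)$, where $K=O(\eps^{-2}\ln(1/\eps))$.
\end{enumerate}
\end{theorem}

Each policy spends a vanishing share of the budget on probes, which reveal a pessimistic estimate of $S$ as time passes. It then gives every task the same schedule, built online from this estimate.

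\subsection{Lower bounds}

Both lower bounds apply to randomized blind policies.

\begin{theorem}\label{thm:two}
Assume \eqref{eq:range} and let $n$ be large. For every blind policy and every $\beta$, there are a two-point distribution and an integer $\tau\ge\sqrt c$ with the following properties. An informed policy meets $(\tau,c)$ with probability at least $1-1/n$. The blind policy meets $(2\tau-1,\beta c)$ with probability at most $48\beta/\ln c+e^{-\sqrt n/2}$.
\end{theorem}

\begin{theorem}\label{thm:golden}
Assume \eqref{eq:range}. For every $\rho<2+u$ there is an $\eps>0$ such that no sequence of blind policies is $(\rho,1+\eps)$-competitive.
\end{theorem}

\subsection{The weighted cost function}

Let $J^*_\lambda$ be the infimum of $J_\lambda$ over informed policies.

\begin{theorem}\label{thm:J}
Let $\eps>0$, $n\ge n_0(\eps)$ and $0<\lambda<1$. There is a policy, depending only on $n$, $\lambda$ and $\eps$, with $J_\lambda\le(5/2+\eps)J_\lambda^*$ for every $S$ such that $J^*_\lambda\le\frac12(1-\lambda)\exp(n^{1/100})$.
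\end{theorem}

\section{Proofs for a known distribution}\label{sec:pk}

We allow general charges, because the proof of Theorem~\ref{thm:golden} needs them. Fix a policy, $S$ and $\tau$. Let $\sigma_i$ be the schedule that task $i$ actually receives, cut at its completion or at time $\tau$, whichever is first. Let $s_i$ be the function $s_S$ of this schedule.

\begin{lemma}[Straggler lemma]\label{lem:straggler}
Suppose task $i$ is charged $w_i(t)\ge0$ in step $t$, where $w_i(t)$ is determined by the seed and the history up to time $t-1$. Put $Z_i=\sum_{t\le\tau}w_i(t)s_i(t-1)$, and let $z>0$ and $\delta,\eta\in(0,1)$. Outside an event of probability at most $1/(\delta^2n\eta)$, the following holds. If $T\le\tau$ and $\sum_i\sum_{t\le\tau}w_i(t)\le(1-\delta)nz$, then some task has $s_i(\tau)<\eta$ and $Z_i<z$.
\end{lemma}

\begin{proof}
The value $s_i(t)$ is determined at time $t-1$. Given the past, an unfinished task survives step $t$ with probability $p=s_i(t)/s_i(t-1)$, independently of the other tasks. Put $\tilde s_i=\max\{s_i,\eta\}$ and $\tilde p=\tilde s_i(t)/\tilde s_i(t-1)$. Then $\tilde p\ge p$, with equality if $s_i(t)\ge\eta$.

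Give each task a token. The token can be lost only in the step in which the task finishes, and is then lost with probability $(1-\tilde p)/(1-p)$, using a fresh coin. So an unfinished task keeps its token through step $t$ with probability $\tilde p$. Once a task is done, its token and $s_i$ no longer change. Hence
\[
L_i(t)=\mathbf 1\{\text{task $i$ has its token at time $t$}\}/\tilde s_i(t)
\]
is a martingale with $L_i(0)=1$ and $L_i\le1/\eta$. The increments for different tasks are conditionally independent.

Let $Y_i(t)=|z-\sum_{j\le t}w_i(j)s_i(j-1)|^+$, which lies in $[0,z]$ and is determined at time $t-1$. Since $L_i(t-1)s_i(t-1)\le1$,
\[
L_i(t)Y_i(t)-L_i(t-1)Y_i(t-1)\ge Y_i(t)\bigl(L_i(t)-L_i(t-1)\bigr)-w_i(t).
\]
Let $M$ be the sum of the first term on the right over all $i$ and $t\le\tau$. Then
\[
\sum_iL_i(\tau)Y_i(\tau)\ge nz-\sum_{i,t}w_i(t)+M .
\]
The summands of $M$ are orthogonal, so $\E M^2\le z^2\sum_i\E L_i(\tau)^2\le nz^2/\eta$. By Chebyshev's inequality, $|M|<\delta nz$ outside an event of the stated probability.

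Under the hypotheses, some $i$ then has $L_i(\tau)Y_i(\tau)>0$. From $Y_i(\tau)>0$ we get $Z_i<z$. The task finished and kept its token, which requires $s_i(\tau)<\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:static}]
Charge each unfinished task for its running copies, so that $Z_i=\cost_S(\sigma_i)$. Take $z=c/(1-\nu)$, $\delta=\nu$ and $\eta=\theta$. The exceptional probability is at most $n^{-11/75}<n^{-1/7}$. So with positive probability some $\sigma_i$ has the required properties.
\end{proof}

\section{Proofs for an unknown distribution}\label{sec:pu}

\subsection{Learning a pessimistic distribution}

For a survival function $G$, let $\mu_G(y)=\sum_{0\le j<y}G(j)$. This is the expected running time of a single copy with lifetime $y$.

\begin{lemma}[Probes]\label{lem:probe}
Let $n$ be large and $1\le c\le e^{1/\nu}$. A blind procedure with total machine time $O(\nu nc)$ produces a survival function $G$ such that $G(y)$ is known at time $y$. With probability at least $1-1/n$, we have $G\ge S$ and
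\begin{equation}\label{eq:close}
s_G(t)\le(1+4\nu\ln n)\max\{s_S(t),\theta\}\quad\text{for all }t,
\end{equation}
for every schedule that, under $S$, has cost at most $2c$ and is trimmed at level $\theta$.
\end{lemma}

\begin{proof}
Let $B=\nu^2nc$ and $A=\lfloor2c/\theta\rfloor$. For each power of two $m\le B$, launch a group of $m$ copies at time $0$. Stop the group after $A$ steps, or before any step that would take its machine time above $B$. There are $O(1/\nu)$ groups, which gives the bound on machine time.

Let $\hat S_m(y)$ be the fraction of the group's execution times that exceed $y$. It is observed if the group is not stopped before time $y$. Put
\[
\xi(x)=x(1-x),\qquad e_m=\frac{2}{\nu^2m},\qquad U_m(y)=\hat S_m(y)+2\nu\,\xi(\hat S_m(y))+2e_m .
\]
Let $G(y)$ be the minimum of $1$ and all observed $U_m(j)$ with $1\le j\le y$.

Bernstein's inequality says that a sum of independent variables in $[0,R]$ with total variance $V$ deviates from its mean in a given direction by more than $\sqrt{2VL}+2RL/3$ with probability at most $e^{-L}$. Take $L=2/\nu$ and a union bound over $m$ and $y\le A$. With probability at least $1-1/n$, for all such $m$ and $y$:
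\begin{enumerate}[(i)]
\item $|\hat S_m(y)-S(y)|\le\nu\,\xi(S(y))+e_m$;
\item running group $m$ for $y$ steps takes machine time at most $2m\mu_S(y)+2AL\le2m\mu_S(y)+B/2$.
\end{enumerate}
Since $\xi$ is $1$-Lipschitz, (i) gives $S\le U_m\le S+4\nu\,\xi(S)+4e_m$. In particular $G\ge S$.

For $1\le y\le A$, take the largest power of two $m\le B/(4\mu_S(y))$, which exists because $A\le B/4$. By (ii), $U_m(y)$ is observed. As $x+4\nu\xi(x)$ is increasing on $[0,1]$,
\begin{equation}\label{eq:one}
G(y)\le x\Bigl(1+4\nu(1-x)+\frac{64\,\mu_S(y)}{\nu^4nc\,x}\Bigr)
\qquad\text{for all positive }x\in[S(y),1].
\end{equation}
This also holds for $y=0$.

Now take a schedule as in the statement. Its lifetimes are at most $A$. Fix $t$ between $1$ and its length. Since $s_S(t-1)>\theta$, we can choose
\[
x_k\in[S(y_k(t)),\,S(y_k(t-1))]\quad\text{with}\quad\prod_kx_k=\max\{s_S(t),\theta\}.
\]
In the first $t$ steps, copy $k$ contributes at least $\mu_S(y_k(t))\prod_{j\ne k}x_j\ge\theta\mu_S(y_k(t))/x_k$ to the cost. Hence $\sum_k\mu_S(y_k(t))/x_k\le2c/\theta$. Also $\sum_k(1-x_k)\le\ln(1/\theta)$. Multiplying \eqref{eq:one} over $k$ gives
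\[
s_G(t)\le\max\{s_S(t),\theta\}\exp\Bigl(4\nu\ln\frac1\theta+\frac{128}{\nu^4n\theta}\Bigr).
\]
The exponent is $\frac{10}3\nu\ln n+o(\nu)$, which proves \eqref{eq:close}.
\end{proof}

\subsection{Reduction to a deterministic problem}

Let $b=(1+5\nu\ln n)c=(1+o(1))c$. Call $G$ \emph{$\tau$-feasible} if under $G$ some schedule has length at most $\tau$, cost at most $b$ and risk at most $\tb$. This property depends only on $G(1),\dots,G(\tau)$. A \emph{planner} builds one schedule, its \emph{plan}, deciding what to launch and stop at time $t$ from $G(1),\dots,G(t)$.

\begin{lemma}\label{lem:plan}
Let $\beta\ge1$. Suppose that for every $\tau$-feasible $G$, the plan has $s_G(\tau')=o(1/n)$, cost at most $\beta b$ under $G$, and size $o(n\beta b)$. Suppose some informed policy meets $(\tau,c)$ with probability at least $n^{-1/7}$. Then the blind policy that runs the probes and applies the plan to every task meets $(\tau',(1+o(1))\beta c)$ w.h.p.
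\end{lemma}

\begin{proof}
Trim the schedule of Theorem~\ref{thm:static} and apply Lemma~\ref{lem:probe}. W.h.p., $G$ is $\tau$-feasible and $G\ge S$. Condition on the probes. The $n$ executions of the plan are then independent, and all finish by time $\tau'$ w.h.p.\ by a union bound. Each has expected machine time at most $\beta b$ and never uses more than the size of the plan. Their average therefore has variance $o(\beta^2b^2)$, and Chebyshev's inequality applies. The probes add $O(\nu c)$ to $C$.
\end{proof}

Until the end of Section~\ref{sec:c}, $G$ is $\tau$-feasible and all quantities are computed under $G$. Define the \emph{efficiency} of age $y\ge1$ as $g(y)=(1-G(y))/\mu(y)$.

\begin{lemma}\label{lem:eff}
A schedule $\sigma$ is completed by a copy of age at most $y$ with probability at most $\cost(\sigma)\max_{j\le y}g(j)$.

Consequently there is a first age $r$ with $g(r)\ge(1-\tb)/b$, and
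\begin{equation}\label{eq:r}
r\le\tau,\qquad \mu(r)+G(r)\,b\le b/(1-\tb).
\end{equation}
For $0<\kappa\le1/4$, the first age $a_\kappa$ with $g(a_\kappa)\ge\kappa/b$ satisfies
\begin{equation}\label{eq:a}
a_\kappa\le r,\qquad a_\kappa\le\frac{b}{(1-\tb)(1-2\kappa)},\qquad 1-G(a_\kappa)\ge\frac{\kappa a_\kappa}{2b}.
\end{equation}
\end{lemma}

\begin{proof}
Condition on the execution times of all copies but one. They determine the number $h$ of steps for which this copy may run. Its expected running time is $\mu(h)$. It completes the task at an age at most $y$ with probability $1-G(\min\{y,h\})\le\mu(h)\max_{j\le y}g(j)$. Averaging and summing over copies proves the first claim.

Applying it to a schedule that witnesses feasibility gives $r\le\tau$. The bound $\mu(r)\le(1-G(r))b/(1-\tb)$ gives the rest of \eqref{eq:r}. Clearly $a_\kappa\le r$. For $y<a_\kappa$ we have $1-G(y)\le\kappa\mu(r)/b\le2\kappa$. So $(1-2\kappa)a_\kappa\le\mu(a_\kappa)\le\mu(r)$, which gives \eqref{eq:a}.
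\end{proof}

\subsection{Proofs of Theorem~\ref{thm:upper}(a) and (b)}

We may take $\tau$ to be the least integer for which $G$ is $\tau$-feasible. At time $\tau$ the planner learns this value and finds a witness $\sigma$. By minimality, $\sigma$ is trimmed at level $\tb$ and has no idle step. So $\tau$ and the size of $\sigma$ are at most $b/\tb$. Both plans below have size $O(b/\tb)=o(nb)$.

\begin{proof}[Proof of (b)]
At time $\tau$, start two instances of $\sigma$ in parallel. The cost is at most $2b$, and $s(2\tau)\le\tb^2=o(1/n)$. Apply Lemma~\ref{lem:plan}.
\end{proof}

\begin{proof}[Proof of (a)]
Let $\kappa=\sqrt{\tb}$, $a=a_\kappa$ and $v=\min\{a,\lfloor ub\rfloor\}$, so that $v\le a\le r\le\tau$. At time $v$, launch a \emph{lead copy} and $\lfloor\eps b/a\rfloor$ \emph{escorts} of lifetime $4a$. This can be done online, because there are no escorts unless $v=a$. The escorts add at most $4\eps b$ to the cost. We show that the rest of the plan costs at most $(1+o(1))b$, and that the plan reaches survival probability $o(1/n)$ in time. Lemma~\ref{lem:plan} then applies.

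There are two cases. The planner knows which one holds by time $\min\{\tau,v+r\}$.

\medskip\noindent\emph{Case 1: $\tau\ge v+r$ or $v+r+a\le(1+u)\tau$.}
Stop the lead copy at age $r$, and start $\sigma$ at time $\max\{\tau,v+r\}$. When $\sigma$ ends, launch $\lceil2b\ln(1/\tb)/(\kappa a)\rceil$ copies of lifetime $a$. By \eqref{eq:a}, this last batch has risk at most $\tb$, so the survival probability falls to at most $\tb^2$. Its steps have weight at most $\tb$, so it costs $o(b)$. By \eqref{eq:r}, the lead copy and $\sigma$ together cost at most $b/(1-\tb)$.

If $\tau<v+r$, the last batch ends at time $v+r+\tau+a\le(2+u)\tau$. Otherwise it ends at time $2\tau+a$, and by \eqref{eq:a} and $b\to\infty$,
\[
\frac a\tau\le\frac a{v+a}\le\max\Bigl\{\frac12,\ \frac1{1+u}+o(1)\Bigr\}=u+o(1).
\]

\medskip\noindent\emph{Case 2: $\tau<v+r$ and $v+r+a>(1+u)\tau$.}
Then $2a>u\tau$, so $\tau<4a$. Give the lead copy lifetime $\tau$. With the escorts, $k\ge\eps b/a$ copies reach age $\tau$ at time $v+\tau$. Put $\eta=G(\tau)^k$, and let $s$ and $N$ refer to $\sigma$.

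We first claim that $\eta=o(1)$. Let $h=\lceil a/2\rceil$ and suppose $s(t)>0$. A copy of $\sigma$ that reaches age $a$ by time $t+h$ runs in at least $a/2$ of the steps $1,\dots,t+1$, each of weight at least $s(t)$. So there are at most $2b/(as(t))\le2k/(\eps s(t))$ such copies. Each fails with probability at least $G(\tau)$. By Lemma~\ref{lem:eff}, $\sigma$ is completed at an age below $a$ with probability at most $\kappa$. Hence
\[
s(t+h)\ge\eta^{2/(\eps s(t))}-\kappa .
\]
If $\eta$ were bounded away from zero along a sequence of instances with $n\to\infty$, eight iterations from $s(0)=1$ would bound $s(8h)$ away from zero. But $8h>\tau$, so $s(8h)\le\tb$. This proves the claim.

Let $x=v-\lceil u\tau\rceil$. From $v\le a\le\tau$ and $v\le ub$,
\begin{equation}\label{eq:x}
a-x\ge u\tau,\qquad x\le(1-u)\tau,\qquad x\le u(b-\tau).
\end{equation}
The first $a$ steps of $\sigma$ have weight at least $1-\kappa$, so
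\begin{equation}\label{eq:first}
\sum_{t\le a}N(t)\le b/(1-\kappa).
\end{equation}

Call a copy of $\sigma$ \emph{early} if its launch time is less than $x$. An early copy of lifetime $\ell<a$ runs in at least $u\ell$ of the first $a$ steps. By \eqref{eq:first}, these lifetimes sum to at most $2b$. Each has $1-G(\ell)\le\kappa\ell/b$, so the product of their factors $G(\ell)$ is at least $1-2\kappa\ge1/2$. Delete these copies, which at most doubles each $s(t)$. Let $m$ early copies remain. Duplicate every copy that is not early, and if $m\ge5$ duplicate the early ones too. The resulting schedule $\sigma'$ has cost at most $4b$. Start it at time $\tau+\lceil u\tau\rceil$, so that it ends by time $\lceil(2+u)\tau\rceil$.

\emph{Risk.} Let $e$ and $f$ be the products of $G(\ell)$ over the $m$ early copies and over the copies that are not early, before duplication. Then $ef\le2\tb$. If $m=0$ or $m\ge5$, the risk of $\sigma'$ is $(ef)^2$. Otherwise the lead copy contributes a factor $G(\tau)\le e^{1/4}$, for a total of at most $e^{5/4}f^2$. In all cases the survival probability falls to at most $(2\tb)^{5/4}=O(n^{-25/24})$.

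\emph{Cost.} The steps of $\sigma'$ after its first $x$ start at time $v+\tau$ or later, so they cost at most $4\eta b=o(b)$. Let $P\le mx$ be the sum of $x-t_j$ over the $m$ early copies. The lead copy and the first $x$ steps of $\sigma'$ cost at most $\mu(\tau)+P$ if $m\le4$, and at most $\mu(\tau)+2P$ if $m\ge5$. By \eqref{eq:x} and \eqref{eq:first},
\[
P+mu\tau\le P+m(a-x)\le b/(1-\kappa).
\]
\begin{itemize}
\item If $m=0$, then $\tau-r<v\le b$ gives $\mu(\tau)\le\mu(r)+G(r)b\le b/(1-\tb)$.
\item If $m=1$, then $x>0$, so $\tau<b$ and $\tau+P\le\tau+u(b-\tau)\le b$.
\item If $2\le m\le4$, then $mu>1$, so $\tau+P\le P+mu\tau$.
\item If $m\ge5$, then $m(2u-1)>1$, so $\tau+2P\le P+\tau+m(1-u)\tau\le P+mu\tau$.
\end{itemize}
Since $\mu(\tau)\le\tau$, each case gives at most $(1+o(1))b$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}(c)}\label{sec:c}

Take a witness of feasibility, remove its idle steps, and cut it when its survival probability first falls to $1/2$ or below. Each remaining step costs more than $1/2$, so there are at most $2b$ steps. Repeating this piece $\lceil\log_2(1/\tb)\rceil$ times gives cost at most $2b$, risk at most $\tb$ and length at most $H=2b\lceil\log_2(1/\tb)\rceil$.

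After decreasing $\tau$ if necessary, we therefore have a schedule $\sigma$ of length $\tau\le H$, cost at most $2b$ and risk at most $\tb$, trimmed at level $\tb$. Let $s$ and $N$ refer to $\sigma$, and put $a=a_{1/4}$. By Lemma~\ref{lem:eff}, $s(t)\ge1/2$ for $t<a$. In particular $a\le\tau$.

\paragraph{The plan.}
Let $q(t)$ be the survival probability of the plan itself, which is known at time $t$. Put $z=512b/\eps^2$ and $D=1+\lceil\log_2H\rceil$. By \eqref{eq:range}, $D=O(\ln c)$.

Keep an \emph{account} for each pair of powers of two $\ell\le h\le2^{D-1}$. Its rate $z_{h,\ell}$ is $z$ if $\ell>\eps h$ or $\eps h\le a\le h$, and is $z/D$ otherwise. At each time $0\le t<2h$ it earns credit
\[
\frac{z_{h,\ell}}{h\ell\max\{q(t),\tb/D\}} .
\]
It launches copies of lifetime $\ell$ so that the number launched equals the integer part of its total credit. An account with $\ell\le\eps h$ postpones its launches until time $a$, when its rate becomes known.

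In addition, at time $a$ launch a \emph{boost} of $\lceil8b\ln D/a\rceil$ copies of lifetime $a$. By \eqref{eq:a}, the boost has risk at most $1/D$ and size $O(b\ln D)$.

\paragraph{Cost.}
A copy of lifetime $\ell$ launched at time $t$ costs at most $\ell q(t)$. It is paid for by credit earned at times when $q$ was at least $q(t)$. So an account costs at most $2z_{h,\ell}$, and its size is at most $2z_{h,\ell}D/\tb$. There are $O(D\ln(1/\eps))$ accounts of rate $z$ and at most $D^2$ others. The total cost is thus at most $\beta b$ with $\beta=O(\eps^{-2}\ln(1/\eps)\ln c)$, and the size is $O(\beta bD/\tb)=o(n\beta b)$.

\paragraph{Time.}
Fix the power of two $h\in[\tau,2\tau)$. Let $\omega=1$ if $a\ge\eps h$, and $\omega=1/D$ otherwise. Every account $(h,\ell)$ has rate at least $\omega z$. We compare the plan with $\sigma$ on the slower clock
\[
\psi(t)=\lfloor2\eps h\rfloor+t+\lfloor\eps t\rfloor+\sum_{j=1}^t\Bigl\lfloor\frac{\eps\tau N(j)s(j-1)}{2b}\Bigr\rfloor ,
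\]
for which $\psi(\tau)\le(1+6\eps)\tau\le2h$. We prove by induction that
\begin{equation}\label{eq:dom}
q(\psi(t))\le4\omega\,s(t)^2\qquad(0\le t\le\tau).
\end{equation}
At $t=\tau$ the right side is $o(1/n)$, so Lemma~\ref{lem:plan} then completes the proof.

If $\omega=1/D$, the boost ends by time $2a\le\psi(0)$. So \eqref{eq:dom} holds for $t<a$, where $s(t)\ge1/2$.

Let $t\ge a$ and $1\le j\le t$. During $[\psi(j-1),\psi(j))$ we have $\max\{q,\tb/D\}\le4\omega s(j-1)$, by induction and trimming. This interval contains at least $\eps\tau N(j)s(j-1)/(2b)$ integer times. In it, account $(h,\ell)$ therefore earns at least
\begin{equation}\label{eq:credit}
\frac{\eps\tau zN(j)}{8bh\ell}\ge\frac{32N(j)}{\eps\ell}.
\end{equation}

Classify the copies $k$ of $\sigma$ with $y_k=y_k(t)>0$ by a pair $(\ell,i)$. Here $\ell$ is the power of two with $\ell/2<y_k\le\ell$, and $i=\lceil t_k/w\rceil$ with $w=\max\{1,\lfloor\eps\ell/8\rfloor\}\ge\eps\ell/16$. Since $2w-1\le y_k$, all $M$ copies of a class run in the steps $iw+1,\dots,(i+1)w$, and $(i+1)w\le t$. By \eqref{eq:credit}, the account earns at least $2M$ during $[\psi(iw),\psi((i+1)w))$. Assign two of the resulting launches to each copy in the class. Different classes use different accounts or disjoint intervals.

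Each launch assigned to copy $k$ reaches age $y_k$ by time $\psi(t)$. If it was postponed to time $a$, this holds because $\psi(t)-a\ge\lfloor2\eps h\rfloor\ge\ell$. Otherwise it was launched at least $d+\lfloor\eps d\rfloor+1$ steps before $\psi(t)$, where $d=t-(i+1)w\ge y_k-2w+1$. If $w=1$, then $d+1\ge y_k$. If $w>1$, then $d\ge\ell/4$ and $\eps d\ge2w$, which again suffices.

These launches contribute a factor of at most $s(t)^2$ to $q(\psi(t))$, and the boost contributes at most $\omega$. This proves \eqref{eq:dom}. \qed

\subsection{Proof of Theorem~\ref{thm:two}}

We may assume that the blind policy halts rather than exceed its budget. Let $R(t)$ be the number of copies it runs in step $t$ if no copy ever finishes. This is a function of the seed, and $\sum_tR(t)\le\beta nc$. Since $\sum_{\sqrt c\le t\le c}1/t\ge(\ln c)/3$, some integer $\tau\in[\sqrt c,c]$ has $\E R(\tau)\le3\beta nc/(\tau\ln c)$.

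Put $k=\lfloor c/\tau\rfloor\ge c/(2\tau)$. Let $X=\infty$ with probability $n^{-2/k}$, and $X=\tau$ otherwise. Running $k$ copies of every task from time $0$ meets $(\tau,c)$ with probability at least $1-1/n$.

No copy finishes before time $\tau$. So the blind policy runs $R(\tau)$ copies in step $\tau$, chosen independently of their execution times. Only these can finish before time $2\tau$. By Markov's inequality, $R(\tau)>nk/8$ with probability at most $48\beta/\ln c$. Otherwise at least $n/2$ tasks have at most $k/4$ of these copies. Each such task independently misses the deadline with probability at least $n^{-1/2}$. All of them make it with probability at most $e^{-\sqrt n/2}$. \qed

\subsection{Proof of Theorem~\ref{thm:golden}}

For $0\le y\le u$ we have $(3+2y)/(1+y)\ge2+u$. So we can fix $\gamma\le1/10$, with $1/\gamma$ an integer, such that
\begin{equation}\label{eq:gamma}
\rho<2+u-2\gamma,\qquad \rho(1+y+\gamma)<3+2y-2\gamma\quad(0\le y\le u).
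\end{equation}
Let $q\le\gamma/2$ be a small positive constant, chosen at the end. Put
\[
\eps=q^3,\qquad K_0=\frac{10}{\gamma q^4},\qquad M=1+\frac{2}{\gamma q^2},\qquad K=K_0q^{-M}.
\]
Suppose a blind policy is $(\rho,1+\eps)$-competitive. Again it may be assumed never to exceed its budget.

Let $a$ be the largest multiple of $1/\gamma$ that is at most $(1-q)(1-\eps)c$. From now on we measure time in units of $a$ steps. In these units the informed budget is at least $1/((1-q)(1-\eps))>1+q$. The blind budget is $1/(1-q)+O(\eps)=1+q+O(q^2)$.

For each multiple $x$ of $\gamma$ in $[1,1.8)$, define the distribution $S_x$ by
\[
X=\begin{cases}1&\text{with probability }1-q,\\ x&\text{with probability }q-K/n,\\ \infty&\text{with probability }K/n.\end{cases}
\]
Define $S_\infty$ in the same way with $x=\infty$.

\paragraph{Step 1: under $S_x$, the blind policy finishes by time $\rho x+o(1)$ w.h.p.}
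Let $D=\lfloor\frac12\log_2a\rfloor$, which tends to infinity. For $1\le j\le D$, modify $S_x$ so that with probability $p_j=2^j\sqrt D/(na)$ a copy takes only $2^j$ steps.

An informed policy for the modified distribution runs one copy per task until time $x$. W.h.p.\ this uses at most $1+0.8q+o(1)$ units per task and leaves at most $D^{1/4}$ tasks. It gives each of these $\lfloor qna/(10\cdot2^jD^{1/4})\rfloor$ copies for $2^j$ steps. This adds at most $q/10$ to $C$, and each remaining task fails with probability at most $\exp(-(1-o(1))qD^{1/4}/10)$. So the informed policy finishes within budget by time $x+o(1)$ w.h.p. The blind policy must then finish by $\rho x+o(1)$ w.h.p., for any choice of $j=j_n$.

Under the unmodified $S_x$, let $N_j$ count the blind policy's copies that run for at least $2^j$ steps. Then $\sum_j2^jN_j$ is at most twice the number of machine steps, and so at most $4na$. Hence some $j$ has $p_j\E N_j\le4/\sqrt D=o(1)$. Couple the two runs by modifying each copy independently. They coincide unless one of these $N_j$ copies is modified, which proves the claim.

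\paragraph{Step 2: the blind policy cannot wait for slow copies.}
Call machine time \emph{overdue} if it is spent at ages above $1$. Under $S_\infty$, restarting each unfinished task after every unit stays within the informed budget and finishes in $O(\ln n)$ units w.h.p. So the blind policy also finishes w.h.p.

Each copy that reaches age $1$ succeeds with probability $1-q$, independently of the past, and $n$ successes are needed. Thus w.h.p.\ at least $(1-\eps)n/(1-q)$ copies reach age $1$. This leaves only $O(\eps)n$ for overdue time. The runs under $S_\infty$ and $S_x$ can be coupled to agree before time $x$. Hence under $S_x$, w.h.p.\ the overdue time up to time $x$ is $O(q^3)n$.

\paragraph{Step 3: few tasks can start late.}
Let $d_i$ be the earliest launch time among the copies of task $i$ that run in the step ending at time $1$. Put $d_i=1$ if there are none. Nothing finishes before time $1$, so $d_i$ is the same function of the seed under every $S_x$. Let $f(y)$ be the fraction of tasks with $d_i>y$.

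We apply Lemma~\ref{lem:straggler} with the deadline from Step 1, $\delta=q^2$ and $\eta=K_0/n$. Each application has exceptional probability at most $\gamma/10$. Call task $i$ a \emph{straggler} if $\sigma_i$ has risk below $K_0/n$. Call a copy \emph{full} if its lifetime is at least $1$, and let $t_1\le t_2\le\cdots$ be the launch times of a straggler's full copies. There are at least two, and $t_1\ge d_i$. Steps that start before $t_1+1$ have weight $1$. Therefore
\begin{equation}\label{eq:overlap}
\cost(\sigma_i)\ge1,\qquad\text{and}\qquad \cost(\sigma_i)\ge1+\gamma\ \text{ if }\ t_2\le t_1+1-\gamma .
\end{equation}

Let $y_0$ be the largest multiple of $\gamma$ below $u$, and take $x=1$. Charge each unfinished task its machine time. In the first step, add a fee of $\gamma$ if $d_i\le y_0$. For a straggler with $d_i>y_0$, \eqref{eq:gamma} gives $t_2\le\rho-1+o(1)<t_1+1-\gamma$. So by \eqref{eq:overlap} every straggler has $Z_i\ge1+\gamma$. The lemma with $z=1+\gamma$ forces
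\[
1+O(q)+\gamma(1-f(y_0))\ge(1-q^2)(1+\gamma).
\]
Thus, with probability at least $1-\gamma/10-o(1)$,
\begin{equation}\label{eq:base}
f(y_0)=O(q/\gamma).
\end{equation}

\paragraph{Step 4: starting earlier is also too expensive.}
Let $y\in\{0,\gamma,\dots,y_0\}$ and $x=1+y+\gamma$. Charge each unfinished task its machine time, plus $1/q$ times its overdue time up to time $x$. Let $Z_i'$ be the weighted total of these charges. We claim that every straggler satisfies
\begin{equation}\label{eq:claim}
Z_i'\ge1+q\ \text{ if }d_i\le y,\qquad Z_i'\ge1+q+q\gamma\ \text{ if }y-\gamma<d_i\le y .
\end{equation}

Let $d_i\le y$. Since $\gamma\ge2q$, we may assume $Z_i'<1+\gamma$. Three facts follow.
\begin{itemize}
\item $t_2>t_1+1-\gamma$, by \eqref{eq:overlap}.
\item $t_1=d_i$. Otherwise the copy launched at $d_i$ is not full, and adds at least $1-d_i\ge\gamma$ at weight $1$.
\item The first full copy has lifetime below $x$. Otherwise it is overdue throughout $(t_1+1,t_1+1+\gamma]$. This interval ends by time $x$ and has weight $q$, so it adds $\gamma$ to $Z_i'$.
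\end{itemize}
Steps that start before $t_2+1$ therefore have weight at least $q$. The second full copy adds at least $q$, which proves the first part of \eqref{eq:claim}.

Now let $d_i>y-\gamma$ as well. If a third full copy is launched by time $t_2+1-\gamma$, it adds at least $q\gamma$ and we are done. Suppose there is no such copy. By \eqref{eq:gamma}, the deadline is less than
\[
3+2y-2\gamma<t_1+2+x-2\gamma .
\]
Every full copy after the second is launched after time $t_1+2-2\gamma$, so its lifetime is below $x$. It is also launched at least one unit before the deadline, hence before $t_2+x-\gamma$. Before time $t_2+x$, only the first two full copies have reached age $1$, and neither has reached age $x$. So the weight is at least $q^2$, and each later full copy costs at least $\gamma q^2$. As $Z_i'<2$, there are at most $2/(\gamma q^2)$ of them. The risk of $\sigma_i$ is then at least $q^MK/n=K_0/n$, a contradiction. This proves \eqref{eq:claim}.

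In the first step, add a fee of $q+q\gamma$ if $d_i>y$, and a fee of $q\gamma$ if $d_i\le y-\gamma$. Every straggler now has $Z_i\ge z=1+q+q\gamma$. By the budget and Step 2, w.h.p.\ the average charge is at most
\[
1+q+O(q^2)+2qf(y)+q\gamma\bigl(1-f(y-\gamma)\bigr).
\]
The lemma forces this to exceed $(1-q^2)z$. Thus, with probability at least $1-\gamma/10-o(1)$,
\begin{equation}\label{eq:ind}
f(y-\gamma)\le\bigl(2f(y)+O(q)\bigr)/\gamma .
\end{equation}

Together, \eqref{eq:base} and \eqref{eq:ind} are at most $1/\gamma$ inequalities, and they concern only the seed. So some seed satisfies all of them. Iterating from $y_0$ down to $0$ gives $1=f(-\gamma)\le C_\gamma q$, where $C_\gamma$ depends only on $\gamma$. This is false for small $q$. \qed

\subsection{Proof of Theorem~\ref{thm:J}}

It suffices to obtain the ratio $5/2+O(\eps)$ for small $\eps$. Put $\Lambda=(1-\lambda)/\lambda$ and $V^*=J_\lambda^*/\lambda$. Then $V^*$ is the infimum of $\E[T+\Lambda C]$, and $1+\Lambda\le V^*\le\frac12\Lambda e^{1/\nu}$.

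By Markov's inequality, some informed policy has $T+\Lambda C\le(1+2\eps)V^*$ with probability at least $\eps/2$. Split this event according to $\lceil T/(\eps V^*)\rceil$. The policy then meets some pair $(\tau,c)$ with $\tau+\Lambda c\le(1+3\eps)V^*$ with probability $\Omega(\eps^2)$. For large $n$, Theorem~\ref{thm:static} gives a trimmed schedule $\sigma^*$ of risk at most $\theta$ with
\[
\operatorname{length}(\sigma^*)+\Lambda\cost_S(\sigma^*)\le(1+4\eps)V^* .
\]

The blind policy makes independent attempts until one succeeds. An attempt uses the guesses $V=(1+\Lambda)(1+\eps)^j\le\Lambda e^{1/\nu}$, $j\ge0$. For each guess, it starts fresh probes with $c=V/\Lambda$ at time $\lfloor\eps V\rfloor$. After $\lfloor V\rfloor$ further steps, it tests whether under their estimate $G$ some schedule has risk at most $\tb$ and $\operatorname{length}+\Lambda\cost\le V$. If no test is positive, the attempt fails.

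At the first positive test, the policy stops all probes, trims the schedule it found, and runs it twice on every task. It does so in series if the length is at most $V/2$, and in parallel otherwise. Under $G$, the doubled schedule has risk at most $\tb^2$ and $\operatorname{length}+\Lambda\cost\le(3/2+\tb)V$. The attempt is abandoned if this phase is about to add more than $(3/2+\eps)V$ to $T+\Lambda C$.

Suppose an attempt ends at guess $V$. It waited at most $(1+\eps)V$ steps. It started probes only for guesses up to $3V/\eps$, which add $O(\nu V/\eps^2)=o(V)$ to $\Lambda C$. So the attempt adds at most $(5/2+3\eps)V$ to $T+\Lambda C$.

By Lemma~\ref{lem:probe} applied to $\sigma^*$, every guess $V\ge(1+5\eps)V^*$ passes its test with probability at least $1-1/n$, independently. The first such guess is at most $(1+7\eps)V^*$, so it is in the allowed range. The expected final guess is therefore at most $(1+7\eps+o(1))V^*$.

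There are $O(1/(\eps\nu))$ guesses, so w.h.p.\ $G\ge S$ for all of them. The union bound and Chebyshev's inequality, as in Lemma~\ref{lem:plan}, show that an attempt succeeds w.h.p. The expected number of attempts is $1+o(1)$, and Wald's identity completes the proof. \qed

\section{Concluding remarks}\label{sec:end}

In this model, a scheduler for a large job can replace knowledge of the execution time distribution by a vanishing amount of probing. It pays in completion time, by a factor of $(3+\sqrt5)/2$ at almost the same budget and by a factor of $2$ at slightly more than twice the budget. Going below $2$ requires a logarithmic increase in budget, and such an increase brings the factor close to $1$.

Several questions remain. For $1<\beta\le2$ our results give only $2\le\rho^*(\beta)\le(3+\sqrt5)/2$, and we do not know the best constant in Theorem~\ref{thm:J}. The guarantees are asymptotic, and the proof of Theorem~\ref{thm:upper}(a) in particular needs extremely large $n$. The policies of Theorems~\ref{thm:upper}(a), \ref{thm:upper}(b) and~\ref{thm:J} find their schedules by a finite search, which we do not claim is efficient. Finally, our policies rely on stopping copies early, and we have not treated systems that forbid this.

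\begin{thebibliography}{10}

\bibitem{AS} M.~F. Akta\c{s} and E.~Soljanin. Straggler mitigation at scale. arXiv:1906.10664, 2019.

\bibitem{CES} S.~Cayci, A.~Eryilmaz, and R.~Srikant. Continuous-time multi-armed bandits with controlled restarts. arXiv:2007.00081, 2020.

\bibitem{DB} J.~Dean and L.~A. Barroso. The tail at scale. \emph{Communications of the ACM}, 56(2):74--80, 2013.

\bibitem{DG} J.~Dean and S.~Ghemawat. MapReduce: simplified data processing on large clusters. \emph{Communications of the ACM}, 51(1):107--113, 2008.

\bibitem{JHLD} A.~Jajoo, Y.~C. Hu, X.~Lin, and N.~Deng. The case for task sampling based learning for cluster job scheduling. arXiv:2108.10464, 2021.

\bibitem{LSZ} M.~Luby, A.~Sinclair, and D.~Zuckerman. Optimal speedup of Las Vegas algorithms. \emph{Information Processing Letters}, 47(4):173--180, 1993.

\bibitem{LPP} R.~Lyons, R.~Pemantle, and Y.~Peres. Conceptual proofs of $L\log L$ criteria for mean behavior of branching processes. \emph{Annals of Probability}, 23(3):1125--1138, 1995.

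\bibitem{Sca} K.~Scaman. Black-box acceleration of Las Vegas algorithms and algorithmic reverse Jensen's inequalities. arXiv:2304.11017, 2023.

\bibitem{WJW14} D.~Wang, G.~Joshi, and G.~Wornell. Efficient task replication for fast response times in parallel computation. arXiv:1404.1328, 2014.

\bibitem{WJW19} D.~Wang, G.~Joshi, and G.~Wornell. Efficient straggler replication in large-scale parallel computing. \emph{ACM Transactions on Modeling and Performance Evaluation of Computing Systems}, 4(2), 2019. arXiv:1503.03128.

\end{thebibliography}

\end{document}
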